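# Minimum Enclosing Balls of Multivariate Normal Distributions: The Fisher–Rao Complexity Is Doubly Exponential in the Radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the smallest Fisher–Rao ball enclosing $N$ *arbitrary* $d$-variate normal distributions. Its radius $R$ is NP-hard to approximate within a constant factor, and its core-sets may need $\exp(d^{0.99})$ points. The obstacle is the radius rather than the dimension: we give a $(1+\epsilon)$-approximation in time $\exp((e^R/\epsilon)^{O(1)})\,Nd^3$, with core-sets of size $\exp((e^R/\epsilon)^{O(1)})$. The double exponential is necessary, unconditionally for core-sets and under the Exponential Time Hypothesis for the running time. The algorithm extends to $k$-center clustering, and the NP-hardness to the Fisher–Rao centroid.

## 1 Introduction and prior work

A minimum enclosing ball (MEB) of a finite subset $P$ of a metric space $(X,\rho)$ has a center $c$ minimizing $\rho(c,P):=\max_{p\in P}\rho(c,p)$. We write $R(P)$ for its radius, and $R_k(P)$ for the least radius at which $k$ balls with arbitrary centers cover $P$. A subset $Q\subseteq P$ is an *$\epsilon$-core-set* if $R_k(P)\le(1+\epsilon)R_k(Q)$, where $k=1$ unless stated otherwise. Euclidean balls have core-sets of size $O(1/\epsilon)$ and fast approximation schemes in every dimension [2, 3].

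Nielsen and Hadjeres [16] obtained such a scheme in hyperbolic geometry, in order to cluster normal distributions under the Fisher information metric. They considered the subfamilies with scalar covariance, with diagonal covariance, and with fixed mean. All three are nonpositively curved, and that setting is now well understood. A geodesic walk converges at a dimension-free rate in every Hadamard space [9], interior-point methods handle positive definite matrices [11], and hyperbolic $k$-center has core-sets [17].

This article treats the family of *all* $d$-variate normal distributions. For $d\ge2$ its curvature takes both signs [19], with exact range $[-1,2/7]$ [5]. The general guarantees of [1, 9] therefore cover only sets of small diameter. Nielsen proposed to relax the problem to a cone of positive definite matrices [14], or to run the geodesic walk directly [15]. Neither method comes with an approximation ratio. For general inputs, we know of no earlier guarantee better than the factor 2 achieved by any input point, and of no hardness result.

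We prove the following, where $R=R(P)$.

- The MEB has an approximation scheme and dimension-free core-sets, at a cost doubly exponential in $R$ (Theorem 1).
- Approximating $R$ within $1.004$ is NP-hard. Under the Exponential Time Hypothesis (ETH), it requires time doubly exponential in $R$ (Theorem 2).
- For each small fixed $\epsilon$, the worst-case size of a smallest $\epsilon$-core-set is $\exp(\exp(\Theta(R)))$ (Theorems 1 and 3).
- The Fisher–Rao centroid problem is also NP-hard to approximate within a constant factor (Theorem 4).

The lower bounds rest on one observation: membership in a large Fisher–Rao ball can express that *one of two* linear equations holds for the mean. We do not determine the best polynomial-time ratio between $1.004$ and $2$, nor the constant hidden in $\Theta(R)$.

Our running times count real arithmetic operations and elementary functions, with $O(d^3)$ for a symmetric eigendecomposition. The hardness results concern rational inputs in the bit model.

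Section 2 collects estimates on the distance. Section 3 gives the algorithms, first for a prescribed radius and then for the optimal one. Section 4 proves the lower bounds.

## 2 Estimating distances in the Fisher–Rao geometry

We use $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean structure on vectors and the Frobenius structure on matrices. Let $\mathcal N^d$ be the set of pairs $(\mu,\Sigma)$ with $\mu\in\mathbb R^d$ and $\Sigma\succ0$. The Fisher–Rao distance $\rho$ is the length distance of
$$ds^2=d\mu^\top\Sigma^{-1}d\mu+\tfrac12\operatorname{tr}\big((\Sigma^{-1}d\Sigma)^2\big).\tag{1}$$
Invertible affine maps of $\mathbb R^d$ act transitively by isometries. Hence any point can be moved to $o:=(0,I)$, closed balls are compact, and shortest paths exist.

The second term of (1) alone defines the distance [4, Ch. 6]
$$\Delta(\Sigma,S)=\tfrac1{\sqrt2}\|\log(\Sigma^{-1/2}S\Sigma^{-1/2})\|\ \ge\ \tfrac1{\sqrt2}\|\log\Sigma-\log S\|.\tag{2}$$
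Dropping the first term of (1), or moving the mean and then the covariance, gives
$$\Delta(I,S)\le\rho(o,(\delta,S))\le\|\delta\|+\Delta(I,S).\tag{3}$$
The space $\mathcal N^1$ is a hyperbolic plane, in which
$$\rho\big((0,1),(\delta,\sigma^2)\big)=\sqrt2\operatorname{arcosh}\frac{1+\sigma^2+\delta^2/2}{2\sigma}=\sqrt2\log\frac{1+\sigma^2+\delta^2}{\sigma}+O(1).\tag{4}$$

**Definition 1.** *Let $\mathbb R^d=U\oplus V$ be an orthogonal decomposition. The marginal of $q=(\mu,\Sigma)$ on $U$ is $q_U=(\mu_U,\Sigma_{UU})$, and its conditional covariance is $\Sigma_{V|U}=\Sigma_{VV}-\Sigma_{VU}\Sigma_{UU}^{-1}\Sigma_{UV}$.*

**Lemma 1.** *For $q=(\mu,\Sigma)$ and $q'=(\mu',\Sigma')$,*
$$\rho(q,q')^2\ge\rho(q_U,q'_U)^2+\Delta(\Sigma_{V|U},\Sigma'_{V|U})^2.\tag{5}$$
*If both covariances are block diagonal, then*
$$\rho(q,q')^2\le\rho(q_U,q'_U)^2+\rho(q_V,q'_V)^2.\tag{6}$$

*Proof.* Given $x_U$, the variable $x_V$ is normal with a mean of the form $a+Bx_U$ and covariance $X=\Sigma_{V|U}$. The chain rule for Fisher information reads
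$$ds^2=ds_U^2+\tfrac12\operatorname{tr}\big((X^{-1}dX)^2\big)+\mathbb E\|X^{-1/2}(da+dB\,x_U)\|^2.$$
Discarding the last term proves (5). Block diagonal distributions form a Riemannian product, which proves (6). ∎

The next lemma confines the effect of the mean to a few dimensions.

**Lemma 2.** *Let $p=(\delta,S)$ and $\eta>0$. Let $E$ be the sum of the eigenspaces of $S$ with eigenvalues in $[e^{-\eta},e^\eta]$. Put $U=E^\perp+\mathbb R\delta$, $V=U^\perp$, $\bar S=S_{UU}\oplus S_{VV}$ and $\bar p=(\delta,\bar S)$. Then:*

1. *$\dim E^\perp\le\|\log S\|^2/\eta^2$ and $\dim U\le1+\dim E^\perp$;*
2. *$\log S_{VV}$ has spectrum in $[-\eta,\eta]$, and $\|\log S_{VV}\|\le\|\log S\|$;*
3. *$\rho(p,\bar p)=\Delta(S,\bar S)\le2\eta$;*
4. *$\rho(o,\bar p)^2=\rho(o_U,p_U)^2+\Delta(I,S_{VV})^2$.*

*Proof.* Item 1 is immediate. Item 2 follows from $V\subseteq E$ and Cauchy interlacing. Item 4 follows from (5) and (6), since $\delta\in U$.

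The block $S_{VU}$ vanishes on $E^\perp$, so $S-\bar S$ has rank at most 2. Both $S$ and $\bar S$ preserve $E$ and $E^\perp$. They agree on $E^\perp$, and on $E$ they lie between $e^{-\eta}I$ and $e^\eta I$. Thus $S^{-1}\bar S$ has at most two eigenvalues other than 1, both in $[e^{-2\eta},e^{2\eta}]$. This proves item 3. ∎

Write $\mathrm{KL}(p:q)$ for the Kullback–Leibler divergence and $J(p,q)=\mathrm{KL}(p:q)+\mathrm{KL}(q:p)$. Both are affine invariant, and
$$2\,\mathrm{KL}((\mu,\Sigma):o)=\|\mu\|^2+\operatorname{tr}(\Sigma-I-\log\Sigma).\tag{7}$$

**Lemma 3.** *With $\rho=\rho(p,q)$, we have $\rho^2\le J(p,q)\le\rho^2e^{2\rho}$.*

*Proof.* The first inequality is classical [15, Property 1]: $J$ is the energy of the segment joining the natural parameters. For the second, let $q=o$ and $p=(\delta,S)$, and let $x_i$ be the eigenvalues of $\log S$. Then
$$J=\tfrac12\delta^\top(I+S^{-1})\delta+\textstyle\sum_i(\cosh x_i-1).$$
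Let $\ell_1,\ell_2$ be the lengths of a shortest path as measured by the first and second terms of (1). By Minkowski's inequality, $\ell_1^2+\ell_2^2\le\rho^2$.

Every covariance on the path is bounded above by $e^{2\rho}I$ and by $e^{2\rho}S$. So the first term of $J$ is at most $e^{2\rho}\ell_1^2$. Since $\cosh x-1\le\frac12x^2e^{|x|}$ and $|x_i|\le2\rho$, the second is at most $e^{2\rho}\ell_2^2$. ∎

**Lemma 4.** *Let $r>0$ and $0<\epsilon\le\frac12$. Given $c,p\in\mathcal N^d$, we can compute a value $\hat\rho(c,p)\in[\rho(c,p),+\infty]$ that is at most $\rho(c,p)+\epsilon r$ whenever $\rho(c,p)\le2r$. The time is $O(d^3)+\exp(((1+r)/\epsilon)^{O(1)})$.*

*Proof.* Assume $c=o$ and $p=(\delta,S)$. If $\Delta(I,S)>2r$, return $+\infty$. Otherwise apply Lemma 2 with $\eta=\epsilon r/8$, so that $m:=\dim U=O(\epsilon^{-2})$. Put $\ell=\rho(o_U,p_U)\le\rho(o,p)$. It suffices to find $w\ge\ell$ such that $w\le\ell+\epsilon r/2$ when $\ell\le2r$. By Lemma 2 we may then return $\sqrt{w^2+\Delta(I,S_{VV})^2}+2\eta$.

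Let $n=\lceil100r/\epsilon\rceil$ and $\nu=\epsilon r/(8n)$. Near $o$, the metric (1) is within absolute constant factors of the Euclidean metric on $(\mu,\Sigma)$. A grid therefore gives a $\nu$-net $\mathcal G$ of the ball $B(o_U,3r/n)\subset\mathcal N^m$ with $(m/\epsilon)^{O(m^2)}$ points. For $z=(\mu,\Sigma)$, let $\mathcal G_z$ be the image of $\mathcal G$ under $x\mapsto\mu+\Sigma^{1/2}x$.

Enumerate all chains with $z_0=o_U$, $z_j\in\mathcal G_{z_{j-1}}$ for $0<j<n$, and $z_n=p_U$. Let $w$ be the least value of $\sum_j\sqrt{J(z_{j-1},z_j)}$. Lemma 3 gives $w\ge\ell$.

If $\ell\le2r$, cut a shortest path into $n$ equal pieces. Inductively, we can choose $z_j$ within $\nu$ of the $j$th cutting point. Each step of this chain has length at most $\ell/n+2\nu\le3r/n$. By Lemma 3, $w\le(\ell+2n\nu)e^{3r/n}\le\ell+\epsilon r/2$. ∎

## 3 Approximation algorithms: covering balls and minimum enclosing balls

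Throughout this section, $P\subset\mathcal N^d$ has $N$ points and $0<\epsilon\le\frac12$.

### 3.1 A $(1+2\epsilon)$-approximation of a covering of fixed radius

As in [16], we first fix the radius $r$ and update a center whenever some point is too far from it. Instead of one geodesic step, we try a short list of moves. One of them reduces the divergence from the unknown optimal center. This use of the divergence as a potential is familiar from iterative scaling [6]. Set
$$\Phi=r^2e^{2r},\qquad K=6e^{3r},\qquad\eta=\frac{\epsilon^2r}{16K},\qquad m=1+\Big(\frac{Kr}{\eta}\Big)^2,\qquad\gamma=\frac\eta m.$$
Then $\Phi\le Kr/6$ and $\eta\le\frac14$. Both $m$ and $\Phi/\gamma^2$ are $(e^r/\epsilon)^{O(1)}$.

**Lemma 5.** *Given $c,p$ with $\rho(c,p)>(1+\epsilon)r$, we can compute in time $O(m^2d^3)$ a list $\mathcal L(c,p)$ of $O(m^2)$ points with the following property. For every $c^*$ such that $\rho(c^*,p)\le r$ and $\mathrm{KL}(c^*:c)\le\Phi$, some $c'\in\mathcal L(c,p)$ satisfies*
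$$\mathrm{KL}(c^*:c')\le\mathrm{KL}(c^*:c)-\gamma^2/8.$$

*Proof.* Assume $c=o$, and write $p=(\delta,S)$ and $c^*=(\mu,\Sigma)$. Put $y=\|\log\Sigma\|$. From (7) and $e^x-1-x\ge x^2/(2+|x|)$ we get $y^2/(2+y)\le2\Phi$. Hence $y\le2\Phi+2\sqrt\Phi\le4re^{3r}$, and (2) gives $\|\log S\|\le y+\sqrt2r\le Kr$. If $\|\log S\|>Kr$, no admissible $c^*$ exists and we return the empty list.

Otherwise apply Lemma 2 with the present $\eta$. Then $\dim U\le m$, and $G:=\log S_{VV}$ has $\|G\|\le Kr$. Let $e$ range over an orthonormal basis of $U$. Let $H$ range over an orthonormal basis of the symmetric matrices supported on $U$, together with $0\oplus G/\|G\|$ if $G\ne0$. The list consists of
$$(\alpha e,I)\quad\text{and}\quad(0,(I-\alpha H)^{-1}),\qquad\alpha=\pm\gamma/2.$$

Put $W=\Sigma+\mu\mu^\top-I$. A move of the first kind changes the divergence by $-\alpha\langle e,\mu\rangle+\alpha^2/2$. A move of the second kind changes it by
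$$\tfrac12\big(-\alpha\langle H,W+I\rangle-\log\det(I-\alpha H)\big)\le\tfrac12\big(-\alpha\langle H,W\rangle+\alpha^2\big).$$
So the claim holds if one of the numbers $|\langle e,\mu\rangle|$, $|\langle H,W\rangle|$ is at least $\gamma$. Suppose they are all smaller. We show that $\rho(c^*,p)>r$, a contradiction.

On $U$ we have $\|\mu_U\|\le\eta$ and $\|W_{UU}\|\le\eta$, hence $\|\Sigma_{UU}-I\|\le2\eta\le\frac12$. By (3),
$$\rho(o_U,c^*_U)\le4\eta.\tag{8}$$

On $V$, put $X=\Sigma_{V|U}$. The matrix
$$Z:=W_{VV}-\log X=(X-I-\log X)+\Sigma_{VU}\Sigma_{UU}^{-1}\Sigma_{UV}+\mu_V\mu_V^\top$$
is positive semidefinite. Since $\det\Sigma=\det\Sigma_{UU}\det X$, its trace is $2\,\mathrm{KL}(c^*:o)-2\,\mathrm{KL}(c^*_U:o_U)\le2\Phi$. The spectrum of $G$ lies in $[-\eta,\eta]$, so
$$\langle G,\log X\rangle=\langle G,W_{VV}\rangle-\langle G,Z\rangle\le\gamma Kr+2\eta\Phi\le\epsilon^2r^2/4.$$
By (2), $\Delta(X,S_{VV})^2\ge\frac12\|G\|^2-\langle G,\log X\rangle$. Therefore
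$$\Delta(X,S_{VV})\ge\Delta(I,S_{VV})-\epsilon r/2.\tag{9}$$

Combining (5), (8), (9) and item 4 of Lemma 2 gives $\rho(c^*,\bar p)\ge\rho(o,\bar p)-4\eta-\epsilon r/2$. Item 3 then yields $\rho(c^*,p)\ge\rho(o,p)-8\eta-\epsilon r/2>r$. ∎

Algorithm 1 explores all these moves. To handle $k$ balls, it also branches on the ball that should contain the far point, as in [3].

**Algorithm 1** Covering $P$ with $k$ balls of radius $(1+2\epsilon)r$

```
1: n := k(1 + ⌊8Φ/γ²⌋);  Q := ∅;  F_0 := {empty tuple}
2: for i = 0, ..., n do
3:     F_{i+1} := ∅
4:     for each tuple C in F_i do
5:         look for p in P with ρ̂(c,p) > (1+2ε)r for all entries c of C
6:         if there is none, return C; otherwise add p to Q
7:         if C has fewer than k entries, add (C,p) to F_{i+1}
8:         for each entry c of C and each c' in L(c,p),
               add to F_{i+1} the tuple C with that entry replaced by c'
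9: return "fail" and Q
```

**Proposition 1.** *Let $A=\exp(k\log(2k)\,(e^r/\epsilon)^{O(1)})$. In time $A\,Nd^3$, Algorithm 1 returns either at most $k$ centers covering $P$ at radius $(1+2\epsilon)r$, or a set $Q\subseteq P$ with $|Q|\le A$ and $R_k(Q)>r$.*

*Proof.* The algorithm creates $(O(km^2))^{n+1}$ tuples. With Lemmas 4 and 5, this gives the bounds on time and size. A returned tuple is correct because $\hat\rho\ge\rho$. At line 8, Lemma 4 ensures $\rho(c,p)>(1+\epsilon)r$, so Lemma 5 applies.

Suppose the algorithm fails although $Q$ is covered by balls $B(c_j^*,r)$, $1\le j\le k$. Call a tuple of $F_i$ *faithful* if its entries can be given distinct labels $j$, with integers $n_j\ge1$ summing to $i$, so that the entry $c$ labelled $j$ satisfies
$$\mathrm{KL}(c_j^*:c)\le\Phi-(n_j-1)\gamma^2/8.$$
The empty tuple is faithful.

Let $C\in F_i$ be faithful with $i\le n$. Its point $p$ belongs to $Q$, hence to some $B(c_j^*,r)$. If the label $j$ is unused, line 7 creates a faithful tuple, since $\mathrm{KL}(c_j^*:p)\le\Phi$ by Lemma 3. If it is used, line 8 creates one by Lemma 5.

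So $F_{n+1}$ contains a faithful tuple. But divergences are nonnegative, which forces $\sum_jn_j\le n$, a contradiction. ∎

### 3.2 A $(1+\epsilon)$-approximation of the optimal radius

**Theorem 1.** *Let $R=R_k(P)$ and $A=\exp(k\log(2k)\,(e^R/\epsilon)^{O(1)})$. Without knowing $R$, we can deterministically find at most $k$ centers covering $P$ at radius $(1+\epsilon)R$ in time $A\,Nd^3$. Moreover, $P$ has an $\epsilon$-core-set for $k$ balls of size at most $A$.*

*Proof.* We start with a farthest-first traversal [8] for $J$. Pick $q_1\in P$, and for $1\le j\le k$ let $q_{j+1}\in P$ maximize $\min_{i\le j}J(q_i,\cdot)$. Let $J_0$ be the last maximum. If $J_0=0$, return $q_1,\dots,q_k$.

Otherwise Lemma 3 gives $R\le\sqrt{J_0}$. The $k+1$ points have pairwise divergences at least $J_0$, and two of them share an optimal ball. Hence $\sqrt{J_0}\le2Re^{2R}$. It follows that $r_0=\frac14\min(1,\sqrt{J_0})$ satisfies $\frac14\min(1,R)\le r_0\le R$.

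Run Algorithm 1 with accuracy $\epsilon/4$ and radii $r=r_0(1+\epsilon/4)^i$, $i=0,1,\dots$, until it succeeds. A failure implies $r<R$. So every radius used is at most $(1+\epsilon/4)R$, and there are $O(\epsilon^{-1}\log(2+R))$ runs. The final covering radius is at most $(1+\epsilon/2)(1+\epsilon/4)R\le(1+\epsilon)R$.

For the core-set we may assume $R>0$. Run Algorithm 1 with accuracy $\epsilon/4$ and $r=R/(1+\epsilon)$. It must fail, and the set $Q$ it returns is a core-set. ∎

## 4 Lower bounds

In this section $t\ge2$ is a parameter and $L=\log t$. The implicit constants in Lemmas 6 and 7 are absolute.

### 4.1 Encoding a disjunction and fixing the covariance

**Lemma 6.** *Let $a,b$ be orthonormal vectors and let $p=(\delta,S_{a,b})$, where*
$$S_{a,b}=I-(1-t^{-6})aa^\top-(1-t^{-22})bb^\top.$$
*Put $\delta_1=\langle a,\delta\rangle$ and $\delta_2=\langle b,\delta\rangle$.*

1. *If $\delta_1\delta_2=0$, $\|\delta\|\le\beta t^4$ and $|\delta_2|\le\beta t$ with $\beta\ge2$, then $\rho(o,p)\le22L+O(\log\beta)$.*
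2. *If $|\delta_1|\ge t^4/4$ and $|\delta_2|\ge t/4$, then $\rho(o,p)\ge\sqrt{580}\,L-O(1)$.*

*Proof.* For item 1 we measure lengths in units of $\sqrt2L$ and omit additive errors $O(\log\beta)$.

If $\delta_1=0$, split $\mathbb R^d$ along $a$, $b$ and the remaining component of $\delta$. By (4), these three directions cost at most $3$, $13$ and $8$. By (6), the total is at most $\sqrt{9+169+64}=\sqrt{242}$.

If $\delta_2=0$, the direction $b$ costs $11$. Inside $b^\perp$, first move the mean at cost at most $8$, then shrink the direction $a$ at cost $3$. The total is again at most $\sqrt{11^2+11^2}=\sqrt{242}$. Since $\sqrt2\cdot\sqrt{242}=22$, item 1 follows.

For item 2, inequality (5) lets us assume $d=2$ and $S:=S_{a,b}=\operatorname{diag}(t^{-6},t^{-22})$. We use the lift to matrices of size $2d+1$ due to Eriksen [7], which Kobayashi [13] interpreted as a Riemannian submersion. Along a shortest path $(\mu,\Sigma)$ from $o$ to $p$, define $M$ by $M(0)=0$ and $\dot M=-\mu\dot\mu^\top$. Then $M+M^\top=-\mu\mu^\top$. Put
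$$Y=\begin{pmatrix}I&\mu&M\\0&1&-\mu^\top\\0&0&I\end{pmatrix},\qquad\Lambda=\Sigma\oplus1\oplus\Sigma^{-1},\qquad\Xi=Y^{-1}\dot Y=\begin{pmatrix}0&\dot\mu&0\\0&0&-\dot\mu^\top\\0&0&0\end{pmatrix}.$$
The curve $Y\Lambda Y^\top$ starts at the identity. Its squared speed for $\Delta$ is
$$\tfrac12\big\|\Lambda^{-1/2}(\Xi\Lambda+\dot\Lambda+\Lambda\Xi^\top)\Lambda^{-1/2}\big\|^2=2\dot\mu^\top\Sigma^{-1}\dot\mu+\operatorname{tr}\big((\Sigma^{-1}\dot\Sigma)^2\big),$$
which is twice (1). It ends at $gg^\top$, where for some real $\phi$
$$g=\begin{pmatrix}S^{1/2}&\delta&MS^{-1/2}\\0&1&-\delta^\top S^{-1/2}\\0&0&S^{-1/2}\end{pmatrix},\qquad MS^{-1/2}=-\begin{pmatrix}\frac12\delta_1^2\,t^3&\phi\,\delta_1\delta_2\,t^{11}\\(1-\phi)\,\delta_1\delta_2\,t^3&\frac12\delta_2^2\,t^{11}\end{pmatrix}.$$

Let $\Omega$ be the permutation matrix exchanging the first and third blocks. The relation $M+M^\top=-\delta\delta^\top$ gives $g\Omega g^\top=\Omega$. So the singular values of $g$ are $e^{\pm\lambda_1},e^{\pm\lambda_2},1$ with $\lambda_1\ge\lambda_2\ge0$, and
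$$\rho(o,p)^2\ge\tfrac12\Delta(I,gg^\top)^2=2(\lambda_1^2+\lambda_2^2).\tag{10}$$
In absolute value, every entry of $g$ is at most $e^{\lambda_1}$ and every $2\times2$ minor is at most $e^{\lambda_1+\lambda_2}$. We distinguish two cases, omitting additive constants.

- Suppose $|\phi-\frac12|\ge\frac14$. The entry $\frac12\delta_2^2t^{11}$ gives $\lambda_1\ge13L$. The minor $\det(MS^{-1/2})=(\phi-\frac12)^2\delta_1^2\delta_2^2t^{14}$ gives $\lambda_1+\lambda_2\ge24L$. Hence $13\lambda_1+11\lambda_2\ge(13^2+11^2)L=290L$.
- Suppose $|\phi-\frac12|<\frac14$. The entry $\phi\delta_1\delta_2t^{11}$ gives $\lambda_1\ge16L$. The minor on rows $1,5$ and columns $4,5$ has absolute value $\frac12\delta_1^2t^{14}$, so $\lambda_1+\lambda_2\ge22L$. Hence $16\lambda_1+6\lambda_2\ge(16^2+6^2)L=292L$.

In both cases Cauchy–Schwarz gives $\sqrt{\lambda_1^2+\lambda_2^2}\ge\sqrt{290}\,L-O(1)$, and (10) concludes. ∎

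Lemma 6 concerns centers with covariance $I$. The following points penalize every other covariance.

**Definition 2.** *Let $T\ge2$, and let $e_1,\dots,e_d$ be the standard basis. The anchors at level $r=2\sqrt2\log T$ are the $d$ points $(Te_i,I)$.*

By (4) and (6), a point $(\mu,I)$ with $\|\mu\|\le T$ is within $r+O(1)$ of every anchor.

**Lemma 7.** *Let $c=(\mu,\Sigma)$ and $s=\Delta(I,\Sigma)$.*

1. *All but at most $2+3s^2$ anchors at level $r$ are at distance at least $\sqrt{r^2+s^2}-O(1)$ from $c$.*
2. *Suppose $P$ contains these anchors and $d>2+12r^2$. If $\rho((\mu,I),P)\ge r'$ with $r\le r'\le2r$, then*
$$\rho(c,P)\ge\frac{r^2+r'^2}{2r'}-O(1).$$

*Proof.* Let $E$ be the subspace of Lemma 2 for $\Sigma$ and $\eta=1$, so that $\dim E^\perp\le2s^2$. Let $\Pi$ be the orthogonal projection onto $E$, and let $\mathcal B$ be the set of indices $i$ with $\|\Pi(\mu-Te_i)\|<T/2$.

If $\mathcal B$ is nonempty, let $\bar e$ be the average of the $e_i$ over $\mathcal B$. The matrix $\sum_{i\in\mathcal B}(e_i-\bar e)(e_i-\bar e)^\top$ is an orthogonal projection of rank $|\mathcal B|-1$. Hence
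$$|\mathcal B|/4\ge\sum_{i\in\mathcal B}\|\Pi(e_i-\mu/T)\|^2\ge\sum_{i\in\mathcal B}\|\Pi(e_i-\bar e)\|^2\ge|\mathcal B|-1-2s^2,$$
and $|\mathcal B|\le2+3s^2$.

For $i\notin\mathcal B$, translate the $i$th anchor to $o$, so that $c$ becomes $(\delta,\Sigma)$ with $\|\Pi\delta\|\ge T/2$. Lemma 2 gives a point $(\delta,\bar\Sigma)$ within distance 2 of it. The unit vector $z=\Pi\delta/\|\Pi\delta\|$ is an eigenvector of $\bar\Sigma$ with eigenvalue in $[1/e,e]$, and $\langle z,\delta\rangle\ge T/2$. Apply (5) with $U=\mathbb Rz$. The marginal distance is at least $r-O(1)$ by (4), and the $\Delta$ term is at least $\Delta(I,\bar\Sigma)-1\ge s-3$. This proves item 1.

In item 2, the case $s>2r$ follows from $\rho(c,P)\ge s$. Otherwise item 1 applies to at least one anchor. With the triangle inequality, this gives
$$\rho(c,P)\ge\max\big(\sqrt{r^2+s^2},\ r'-s\big)-O(1).$$
The first term increases with $s$, the second decreases, and they cross at the value $(r^2+r'^2)/(2r')$. ∎

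### 4.2 Hardness of approximating the minimum enclosing ball

**Theorem 2.** *It is NP-hard to approximate $R(P)$ within a factor $1.004$, and also to find a center $c$ with $\rho(c,P)\le1.004\,R(P)$. This holds even if $R(P)=O(\log d)$ and every covariance differs from $I$ by a matrix of rank at most 2.*

*Under ETH, there is $\kappa>0$ such that neither task can be solved in time $\exp(e^{\kappa R(P)})$ times a polynomial in the input size.*

*Proof.* We reduce from monotone not-all-equal 3-SAT [18]: given triples $(i,j,l)\in\{1,\dots,v\}^3$, find $\xi\in\{\pm1\}^v$ that is constant on no triple. The standard reduction from 3-SAT has linear size. By the sparsification lemma [12], ETH therefore excludes time $2^{o(v)}$.

We may assume $v$ large. Let $d=2v$ and $t=v^C$, where $C$ is a large absolute integer, so that $L=C\log v$. Write a mean as $\mu=(t^4x,ty)$ with $x,y\in\mathbb R^v$. Consider the following clauses, for every index $i$ and every triple $(i,j,l)$:
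$$(x_i-1=0\ \text{ or }\ y_i+1=0),\qquad(x_i+1=0\ \text{ or }\ y_i-1=0),\tag{11}$$
$$(x_i+x_j=0\ \text{ or }\ y_i+y_l=0).\tag{12}$$

Each clause has the form "$f(x)=0$ or $h(y)=0$". Let $a$ and $b$ be the unit gradients of $f$ and $h$, placed in the first and second block respectively. Let $x^f$ and $y^h$ be the zeros of $f$ and $h$ nearest to the origin. To the clause we associate the point $((t^4x^f,ty^h),S_{a,b})$. After translating $(\mu,I)$ to $o$, the quantities of Lemma 6 are
$$|\delta_1|=t^4\frac{|f(x)|}{\|\nabla f\|},\qquad|\delta_2|=t\,\frac{|h(y)|}{\|\nabla h\|},\qquad1\le\|\nabla f\|,\|\nabla h\|\le2.$$

Let $P$ consist of these points and the anchors at level $r=22L+O(1)$, with $T$ a power of 2. All parameters are rationals of $O(\log v)$ bits. All points are within $O(L)$ of $o$, so $R(P)=O(\log v)$.

If $\xi$ is a solution, take $x=y=\xi$. Every clause holds, and item 1 of Lemma 6 applies with $\beta=O(\sqrt v)$. Since also $\|\mu\|\le T$,
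$$R(P)\le22L+O(\log v).\tag{13}$$

Conversely, say that $\mu$ *violates* a clause if $|f(x)|\ge\frac12$ and $|h(y)|\ge\frac12$. If $\mu$ violates none of (11), then for each $i$ both $x_i$ and $y_i$ are at distance less than $\frac12$ from the same $\xi_i\in\{\pm1\}$. If it also violates none of (12), then $\xi$ is a solution.

If $\mu$ violates some clause, Lemma 6 gives $\rho((\mu,I),P)\ge\sqrt{580}\,L-O(1)$. As $d>2+12r^2$ for large $v$, Lemma 7 gives, for every $\Sigma$,
$$\rho((\mu,\Sigma),P)\ge\frac{484+580}{2\sqrt{580}}\,L-O(1)\ge22.09\,L-O(1).\tag{14}$$

Now $1.004\cdot22=22.088$, and the error terms in (13) and (14) do not depend on $C$. For $C$ large, the bound (14) thus exceeds $1.004$ times the bound (13) by a constant factor. An approximate radius decides the instance. On a satisfiable instance, the signs of the first $v$ mean coordinates of an approximate center form a solution.

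Finally, $e^{\kappa R(P)}\le\sqrt v$ when $\kappa$ is small enough, which proves the last claim. ∎

### 4.3 Size of core-sets

In a Hadamard manifold of dimension $n$, there are core-sets of size $n+1$ even for $\epsilon=0$. The manifold $\mathcal N^d$ has dimension $O(d^2)$, but its core-sets can be far larger.

**Theorem 3.** *For every $\kappa\in(0,1)$ there is $\epsilon>0$ with the following property. For all large $d$, some finite $P\subset\mathcal N^d$ with $R(P)=O(\log d)$ has no $\epsilon$-core-set of size at most $\exp(d^{1-\kappa})$.*

*Proof.* Let $v=\lfloor(d-1)/2\rfloor$ and $t=v^C$ as before. Write means as $(t^4x,ty,z)$, where $z$ holds the spare coordinates, including the last one. Put
$$r=23L,\qquad\theta=v^{-\kappa/4},\qquad\tau=\log(1/\theta),\qquad u=\log(t^4\sqrt v).$$
Since $4L\le u\le5L$ and $\tau\le L$, we can choose $w>0$ with $2(4u^2+\tau^2+w^2)=r^2$.

The set $P$ contains the anchors at level $r$ and the points of the clauses (11), with $z=0$. It also contains, for every $\zeta\in\{\pm1\}^v$, the point
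$$p_\zeta=(0,S_\zeta),\qquad S_\zeta=I-(1-\theta^2)aa^\top-(1-e^{-2w})e_de_d^\top,\qquad a=(\zeta/\sqrt v,0,0).$$
All these points are within $O(L)$ of $o$, so $R(P)=O(\log d)$.

*The whole set needs a radius well above $r$.* Take any $\mu$. If it violates a clause of (11), Lemma 6 gives $\rho((\mu,I),P)\ge24L$ for large $d$. Otherwise $x$ is coordinatewise within $\frac12$ of some $\zeta$, and the corresponding $a$ has $\langle a,\mu\rangle\ge e^u/2$. Then (4) and (5) with $U=\mathbb Ra$ give
$$\rho((\mu,I),p_\zeta)\ge\sqrt{2(2u+\tau)^2+2w^2}-O(1)=\sqrt{r^2+8u\tau}-O(1).$$
Here $8u\tau\ge8\kappa L^2/C$. So in both cases $\rho((\mu,I),P)\ge(1+\kappa')r$, for some $\kappa'\in(0,1)$ depending only on $\kappa$. By Lemma 7, there is $\epsilon>0$ depending only on $\kappa$ such that $R(P)\ge(1+2\epsilon)r$ for large $d$.

*Every small subset fits in radius $r+O(1)$.* Let $Q\subseteq P$ have at most $\exp(d^{1-\kappa})$ points. For a uniform $\xi\in\{\pm1\}^v$, Hoeffding's inequality gives
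$$\Pr\big(|\langle\zeta,\xi\rangle|>\theta v\big)\le2\exp(-v^{1-\kappa/2}/2).$$
By a union bound, for large $d$ some $\xi$ has $|\langle\zeta,\xi\rangle|\le\theta v$ for all $p_\zeta\in Q$. Take the center $(\mu,I)$ with $\mu=(t^4\xi,t\xi,0)$. The anchors are within $r+O(1)$ of it, and the clause points within $22L+O(\log v)\le r$.

For $p_\zeta\in Q$, write $\mu=\mu'+\alpha a$ with $\mu'\perp a$. Then $|\alpha|\le\theta e^u$ and $e^u/2\le\|\mu'\|\le2e^u$. The linear map $\Psi=I-\alpha a\mu'^\top/\|\mu'\|^2$ sends $\mu$ to $\mu'$. It is a shear of slope at most $2\theta$, and $S_\zeta^{-1/2}\Psi S_\zeta^{1/2}$ is a shear of slope at most 2. So $\Psi$ moves each of the covariances $I$ and $S_\zeta$ by $O(1)$ in the distance $\Delta$. Affine invariance, (4) and (6) now give
$$\rho((\mu,I),p_\zeta)\le\rho((\mu',I),p_\zeta)+O(1)\le\sqrt{2(4u^2+\tau^2+w^2)}+O(1)=r+O(1).$$
Hence $(1+\epsilon)R(Q)<R(P)$ for large $d$. ∎

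Take $\kappa=\frac12$ and compare with Theorem 1. For each sufficiently small fixed $\epsilon$, the worst-case size of a smallest $\epsilon$-core-set, over all dimensions and all sets of radius at most $R$, is $\exp(\exp(\Theta(R)))$ as $R\to\infty$.

### 4.4 One-class clustering with the centroid

The other common summary of a list $p_1,\dots,p_N$ is a centroid, or Fréchet mean. It minimizes $F(c)=\frac1N\sum_i\rho(c,p_i)^2$.

**Theorem 4.** *There is $\epsilon>0$ such that approximating $\min_{c\in\mathcal N^d}F(c)$ within $1+\epsilon$ is NP-hard.*

*Proof.* Take a large graph with $v$ vertices, none isolated, and $n$ edges. Let $\chi\ge\frac12$ be the largest fraction of edges in a cut. Approximating $\chi$ within a small additive constant is NP-hard [10].

For each edge $ij$, write the five equations $x_i=\pm1$, $x_j=\pm1$ and $x_i+x_j=0$. Say that $x\in\mathbb R^v$ violates an equation $f(x)=0$ if $|f(x)|\ge\frac12$. Each edge has at least two violated equations, and at least three unless $x_i$ and $x_j$ have opposite signs. So the least violated fraction is $\varphi=(3-\chi)/5$. It is attained by a sign vector that satisfies the remaining equations exactly.

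Fix a small $\omega\le\frac12$ with $1/\omega$ an integer. Let $d=v+5n$ and $t=d^{1/\omega^2}$, so that $\log d=\omega^2L$. Write means as $\mu=(tx,z)$, where each of the $5n$ equations has its own basis vector $e_f$ in the $z$-block. With $a$ the unit gradient of $f$ and $x^f$ as before, put
$$p_f=\big((tx^f,te_f),\ I-(1-t^{-4})aa^\top\big).$$
By repeating points, spread weight $\omega$ uniformly over the $p_f$ and weight $1-\omega$ uniformly over the anchors with $T=t$. We claim that
$$\min F=\big(8(1-\omega)+16\omega(1+\varphi)+O(\omega^2)\big)L^2.\tag{15}$$

For the upper bound, take the optimal sign vector $x$, with $z=0$ and covariance $I$. Up to errors $O(\log d)$, the anchors are within $2\sqrt2L$. The points of satisfied equations are within $4L$ by (6), and the others are within $4\sqrt2L$ by the triangle inequality.

For the lower bound, let $c=(\mu,\Sigma)$ and $s=\Delta(I,\Sigma)$. If $s>10L$, the anchors alone give $F(c)\ge50L^2$. Otherwise Lemma 7 shows that their mean squared distance to $c$ is at least $8L^2+s^2-O(L)$.

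For all but at most one $f$ we have $\|z-te_f\|\ge t/2$, and (5) along $z-te_f$ gives $\rho((\mu,I),p_f)\ge4L-O(1)$. If $f$ is violated, (5) along $a$ gives $4\sqrt2L-O(1)$. Replacing $(\mu,I)$ by $c$ lowers each of these bounds by at most $s$, hence its square by at most $12Ls$. Therefore
$$F(c)\ge(1-\omega)(8L^2+s^2)+\omega\big(16(1+\varphi)L^2-12Ls\big)-O(L).$$
Since $s^2/2-12\omega Ls\ge-72\omega^2L^2$, this proves (15).

By (15), a $(1+\omega^2)$-approximation of $\min F$ determines $\chi$ within $O(\omega)$. This is NP-hard when $\omega$ is small enough. ∎
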